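# On the width required by Broyden's method for training shallow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The underdetermined Broyden method is studied as a solver for fitting $n$ data points in $\mathbb R^d$ by a shallow softplus network with $k$ hidden nodes, Gaussian initial weights and fixed output weights. Vater and Borzì proved convergence for well-conditioned inputs if $kd\ge Cn^2$. For $n\le 3d/2$, this condition is shown to be optimal up to a constant. On an explicit data set with labels in $\{0,1\}$, the method fails with probability at least $0.99$ for each even width $k_0\le k\le cn$, whatever the step sizes. On the same data set, the Newton and gradient methods with small step sizes converge with high probability as soon as $k\ge C\log n$. Finally, for uniformly random unit inputs and Gaussian labels with $d\le n\le d^{2-\varepsilon}$, Broyden's method is proved to converge with high probability if $n^{1+\varepsilon}\le kd\le n^3$.

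**Keywords** Underdetermined equations · Broyden's method · Lower bounds · Overparameterisation · Supervised learning

**Mathematics Subject Classification** 65H10 · 90C53 · 68T07 · 60B20

## 1 Introduction

Fitting a neural network exactly to $n$ data points amounts to solving $n$ nonlinear equations in the weights. Vater and Borzì [17] solve this underdetermined system by Broyden's method [3], which evaluates one Jacobian and then uses rank-one updates. For a shallow network with $k$ hidden nodes and well-conditioned inputs in $\mathbb R^d$, they prove convergence from a Gaussian start for arbitrary labels, provided that $kd\ge Cn^2$. In their experiment on a shallow network, the method needs hardly more iterations than Newton's method.

The aim of this paper is to find out how far this condition can be weakened. Our main result is that, for the softplus activation and $n\le 3d/2$, only its constant can be improved. The cause is the quasi-Newton update. It confines the iterates to an affine space, and we construct data for which this space is unlikely to contain even an approximate root when $k_0\le k\le cn$. On the same data, the damped Newton method and the gradient method succeed at width $C\log n$. Thus, replacing the Jacobian by Broyden's approximation can increase the required width exponentially.

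We complement this with the random data model of the experiments in [17]. There, for $d\le n\le d^{2-\varepsilon}$, the exponent $2$ can be replaced by $1+\varepsilon$. No exponent below $1$ is possible.

The local theory of secant methods for underdetermined systems is due to Walker and Watson [18] and Martínez [7]; see [6] for recent randomised methods. These works do not relate convergence to the width of a network. The condition in [17] rests on estimates of Oymak and Soltanolkotabi [11], who obtain it for the gradient method and observe numerically that $kd\ge Cn$ seems to suffice. The refinements in [13, 14] require a width of at least order $n$. With a nearly linear number of weights, the initial Jacobian has full rank [9], and the gradient method converges if nodes are duplicated and the output weights are enlarged [2]. We leave the initialisation of [11, 17] unchanged.

The closest lower bounds known to us are of a different kind. Those in [10] concern the linearised network and do not show that a training method fails. The examples in [1] are data sets that the network cannot fit at all. In our example, roots exist and two standard methods find one.

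Section 2 fixes the setting. The lower bound is proved in Sect. 3, and the Newton and gradient methods are treated in Sect. 4. Section 5 deals with random data, with the concentration estimates deferred to two appendices. Section 6 states what remains open.

## 2 Problem setting and the quasi-Newton method

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product. The vector of ones is $\mathbf 1$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. Scalar functions act entrywise.

Let $X\in\mathbb R^{n\times d}$ have unit rows $\xi_i$, and let $Z\in\mathbb R^n\setminus\{0\}$ hold the labels. Throughout, $k$ is even and $\sigma\in\{\pm1\}^k$ has sum zero. As in [17, Lemma 2], the output weights are fixed at $\sigma_j|Z|/\sqrt{kn}$. The unknown is $W\in\mathbb R^{k\times d}$, identified with a vector in $\mathbb R^{kd}$. Up to a scalar factor, the residual function is
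$$F(W)=k^{-1/2}\phi(XW^\top)\sigma-y,\qquad y=\sqrt n\,Z/|Z|.$$
The start value $W_0$ has independent rows $w_j\sim\mathcal N(0,I)$, and we put $J=F'(W_0)$ and $z=XW_0^\top$. For $a\in\mathbb R^n$, the $j$-th row of $J^\top a$ is
$$k^{-1/2}\sigma_j\sum_i a_i\phi'(z_{ij})\xi_i. \tag{1}$$

Broyden's method with step sizes $\eta_t$ starts from $B_0=J$ and computes
$$s_t=-\eta_tB_t^\dagger F(W_t),\quad W_{t+1}=W_t+s_t,\quad B_{t+1}=B_t+\frac{(F(W_{t+1})-F(W_t)-B_ts_t)s_t^\top}{|s_t|^2}. \tag{2}$$
It stops if $s_t=0$, and it is unaffected by scaling $F$. For $g\sim\mathcal N(0,1)$, let $c_0=\mathbb E\phi'(g)$ and $c_1=\mathbb E[g\phi'(g)]$. The following result is [17, Corollary 3].

**Theorem 1** *Let $|\phi'|,|\phi''|\le M$. There is a constant $C_M$ such that, if*
$$kd\ge C_M\,n^2\tilde\kappa^2,\qquad \tilde\kappa:=\frac{\sqrt{d/n}\,\|X\|}{c_1^2\,\lambda_{\min}\big((XX^\top)^{\circ2}\big)}, \tag{3}$$
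*then (2) with $\eta_t=1$ converges to a root with probability at least $1-1/n-\exp(-n/(2\|X\|^2))$.*

We use a classical property of the update; see [7, 18].

**Lemma 1** *For any step sizes, all iterates of (2) lie in $W_0+\mathcal S$, where $\mathcal S=\{J^\top a: a\in\mathbb R^n\}$.*

*Proof* If the rows of $B_t$ lie in $\mathcal S$, so does the range of $B_t^\dagger$. Hence $s_t$ and the rows of $B_{t+1}$ lie in $\mathcal S$. □

## 3 A lower bound on the width

In this section and the next, $\phi(u)=\log(1+e^u)$.

**The data set** Let $n$ be divisible by $3$, $d\ge 2n/3$ and $1\le m\le n/3$. In each of $n/3$ mutually orthogonal planes, take three unit vectors with sum zero. Give the label $1$ to the points of the first $m$ triples, which we call positive, and the label $0$ to all others.

Each triple has the Gram matrix $\Gamma=\frac32\Pi\in\mathbb R^{3\times 3}$. Therefore $\|X\|^2=3/2$ and $\lambda_{\min}((XX^\top)^{\circ2})=3/4$, so (3) reads $k\ge Cn$ with an absolute constant $C$.

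**Theorem 2** *There is an absolute constant $k_0$ such that the following holds for this data set. If $k_0\le k\le n/(108m)$, then with probability at least $1-e^{-2m/25}$,*
$$|F(W)|\ge |y|/4\qquad\text{for all } W\in W_0+\mathcal S.$$

*Proof* Fix a positive triple. Let $z_j\in\mathbb R^3$ hold the corresponding entries of column $j$ of $z$, and put $\Lambda_j=\operatorname{diag}\phi'(z_j)$. For $W=W_0+J^\top a$, let $b\in\mathbb R^3$ hold the corresponding entries of $a/\sqrt k$. By (1) and the orthogonality of the planes, the three entries of $\sqrt k\,F(W)$ are
$$\sum_j\sigma_j\phi(z_j+\sigma_j\Gamma\Lambda_jb)-Y\mathbf 1,\qquad Y=\sqrt{kn/(3m)}\ge 6k. \tag{4}$$

We have $|\phi(u+v)-\max\{v,0\}|\le|u|+\log2$. Hence, uniformly in $b$, the sum in (4) differs from the positively homogeneous function
$$H(b)=\frac12\sum_j\big(\Gamma\Lambda_jb+\sigma_j\operatorname{abs}(\Gamma\Lambda_jb)\big)$$
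by at most $\sum_j(|z_j|+\sqrt3\log2)$. Since $\mathbb E|z_j|\le\sqrt3$ and $\sqrt3(1+\log 2)<3$, this error is at most $3k$ with probability tending to $1$ as $k\to\infty$.

As $\mathbb E\Lambda_j=\frac12I$ and the signs are balanced, we can write
$$H(b)=\tfrac38k\,\Pi b+\sqrt k\,G_k(b),\qquad \mathbb EG_k(b)=0. \tag{5}$$
After pairing nodes of opposite sign, $G_k$ is a normalised sum of independent, identically distributed functions with a bounded Lipschitz constant. By the uniform central limit theorem for such functions [16, Example 19.7], $G_k$ converges in distribution, in the supremum norm on the unit sphere, to a continuous centred Gaussian process $G$.

Since $\mathbf 1^\top\Gamma=0$, the function
$$\mathbf 1^\top G_k(b)=\frac1{2\sqrt k}\sum_j\sigma_j\|\Gamma\Lambda_jb\|_{\ell^1}$$
is even. Let $e=\mathbf 1/\sqrt3$. The quantity $\|\Gamma\Lambda_je\|_{\ell^1}$ is a continuous function of $z_j\in\mathbf 1^\perp$ that vanishes at $0$ but not identically, so its variance is positive. Thus $\mathbf 1^\top G(e)=\mathbf 1^\top G(-e)$ is negative with probability $1/2$.

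For $S,\beta>0$, consider the conditions
$$|G_k(b)|<S\ \text{ for } |b|=1,\qquad \mathbf 1^\top G_k(b)<0\ \text{ for } |b|=1,\ |\Pi b|\le\beta. \tag{6}$$
They define an open set of continuous functions. The probability that $G$ belongs to it tends to $1/2$ as $S\to\infty$ and $\beta\to0$. We can therefore fix $S$, $\beta$ and $k_0$ such that, for $k\ge k_0$, both (6) and the error bound $3k$ hold with probability at least $9/20$. We also take $k_0\ge(22S/\beta)^2$.

On this event, we claim that $|H(b)-Y\mathbf 1|\ge\frac32Y$ for all $b$. Otherwise,
$$0.4\,Y<\big(3-\tfrac32\sqrt3\big)Y<\mathbf 1^\top H(b)=\sqrt k\,\mathbf 1^\top G_k(b)\le\sqrt{3k}\,S|b|. \tag{7}$$
Applying $\Pi$ to (5) then gives
$$\tfrac38k\,|\Pi b|\le\tfrac32Y+\sqrt k\,S|b|\le8\sqrt k\,S|b|.$$
Hence $|\Pi b|\le\beta|b|$, and (6) contradicts (7). This proves the claim. The residual on the triple therefore has norm at least $(\frac32Y-3k)/\sqrt k\ge\sqrt{n/(3m)}$, for every $a$.

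The events belonging to different triples are independent. By Hoeffding's inequality, at least $m/4$ of them occur with probability at least $1-e^{-2m/25}$. In that case $|F(W)|^2\ge n/12=|y|^2/12$ on $W_0+\mathcal S$. □

Choosing $m=60$ and using Lemma 1, we obtain the following statement.

**Corollary 1** *For this data set with $m=60$ and $k_0\le k\le n/6480$, with probability at least $0.99$ no choice of step sizes makes (2) converge to a root. Hence, for $n\le3d/2$, condition (3) is optimal up to a constant factor.*

**Remark 1** The step sizes may be adaptive, negative or unbounded. The bound also applies to every other method confined to $W_0+\mathcal S$, such as the chord method. The inputs with label $0$ may be replaced by any unit vectors orthogonal to the positive triples. Theorem 2 thus extends to $n>3d/2$, although it no longer matches (3) when $n/d$ is large.

## 4 Convergence of the Newton and gradient methods

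We now show that the obstruction disappears when the Jacobian is recomputed.

**Theorem 3** *There are absolute constants $c,C>0$ such that the following holds for the data set of Sect. 3, for every $m$ and every even $k$. With probability at least $1-Cne^{-ck}$, both iterations*
$$W_{t+1}=W_t-\eta F'(W_t)^\dagger F(W_t)\qquad\text{and}\qquad W_{t+1}=W_t-\eta F'(W_t)^\top F(W_t)$$
*converge to a root for all sufficiently small $\eta>0$.*

*Proof* We first consider the corresponding flows. They decouple over the planes, so we fix one triple and let $z_j(t)\in\mathbf 1^\perp\subset\mathbb R^3$ and $\Lambda_j(t)$ be as before. Let $\ell\ge0$ be the common value of $y_i/\sqrt k$ on the triple, and put
$$r=\ell\mathbf 1-\frac1k\sum_j\sigma_j\phi(z_j),\qquad K=\frac1k\sum_j\Lambda_j\Gamma\Lambda_j.$$
The flows are
$$\dot z_j=\sigma_j\Gamma\Lambda_ja,\qquad \dot r=-Ka, \tag{8}$$
with $a=K^{-1}r$ for Newton's method and $a=r$ for the gradient method. For $u\in\mathbf 1^\perp$, we call $-\max_{l\ne i}u_l$ the $i$-depth of $u$.

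*The initial event.* Let $\nu$ be the law of $z_j(0)$, and let $\nu_\pm$ be the empirical laws of the $z_j(0)$ with $\sigma_j=\pm1$. We assume that both are within Wasserstein-1 distance $\beta$ of $\nu$, where $\beta$ is a small absolute constant. These distances have expectations tending to $0$ and are $O(k^{-1/2})$-Lipschitz functions of $W_0$. By Gaussian concentration, the assumption holds for all triples with probability at least $1-Cne^{-ck}$.

The assumption gives $|r(0)-\ell\mathbf 1|\le\beta$. Since depth is a Lipschitz function, it also gives an absolute constant $p\in(0,1)$ such that, for each $i$, at least $pk$ nodes with $\sigma_j=1$ have $i$-depth at least $3$. We mark these nodes and always measure their depth with this index $i$. Let $T$ be the first time at which a marked node has depth $2$. We show that $T=\infty$.

*Bounds before time $T$.* At $i$-depth at least $R\ge2$, the $i$-th diagonal entry of $\Lambda_j$ is at least $6/7$, and the other two are at most $e^{-R}<1/7$. If $b_i$ is the entry of $b\in\mathbb R^3$ of largest modulus, this gives $b^\top\Lambda_j\Gamma\Lambda_jb\ge(4b_i/7)^2\ge|b|^2/10$. Hence $\lambda I\preceq K\preceq\frac32I$ with $\lambda=p/10$.

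Put $\rho=|r(0)|$. For both flows, $|r(t)|\le\rho e^{-\lambda t}$ and $|a|\le|r|/\lambda$. Between times $t$ and $T$, a depth therefore changes by at most
$$\tfrac32\lambda^{-2}\rho\,e^{-\lambda t}. \tag{9}$$
This proves $T=\infty$ if $\rho\le\lambda^2/2$.

Now let $\rho>\lambda^2/2$. For small $\beta$, all entries of $r(0)$ are at least $\rho/2$. The matrix $I-K$ has nonnegative entries. For the gradient flow, $e^tr$ solves a linear equation with this matrix, so its entries increase. For the Newton flow, $a=e^{-t}\sum_{l\ge0}(I-K)^lr(0)$. In both cases,
$$\tfrac12\rho e^{-t}\le a_i(t)\le\rho/\lambda,\qquad i=1,2,3. \tag{10}$$
Consider a marked node of depth at least $R\ge2$. By (8), its two negative coordinates have derivatives at most $e^{-R}\max_i a_i-\frac37\min_i a_i$. Thus
$$\max_i a_i\le\tfrac27e^R\min_i a_i\quad\Longrightarrow\quad\text{its depth grows at rate at least }\rho e^{-t}/14. \tag{11}$$

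Choose $t_0\ge1$ with $\frac32\lambda^{-2}e^{-\lambda t_0}\le(1-e^{-1})/14$, and put
$$R_0=t_0+\log(7/\lambda),\qquad t_1=\min\{t_0,\ 14R_0e^{t_0}/\rho\}.$$

*Approximate symmetry until time $t_1$.* We use a coupling argument familiar from mean-field limits [8]. Let $P$ be the cyclic shift of $\mathbb R^3$, which preserves $\nu$ and commutes with $\Gamma$. Optimal couplings of empirical laws of equal size are given by permutations. So there is a permutation $\pi$ preserving the signs $\sigma_j$ such that
$$E(t)=\frac1k\sum_j|z_{\pi(j)}-Pz_j|+\frac{|r-Pr|}{\rho}$$
satisfies $E(0)\le C\beta$.

Since $\phi'$ is Lipschitz, $\|K-PKP^\top\|\le CE$, and hence $|a-Pa|\le C\rho E$. By (8), $\dot E\le C(1+\rho)E$ almost everywhere before $T$. The product $(1+\rho)t_1$ is bounded by an absolute constant. Gronwall's lemma gives $|a-Pa|\le C\beta\rho$ up to time $\min\{t_1,T\}$. For small $\beta$, (10) then implies $\max_i a_i\le2\min_i a_i$ on this interval.

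*Conclusion.* Since $2<\frac27e^2$, (11) applies with $R=2$. The marked depths therefore increase on $[0,t_1]$, and $T>t_1$. If $t_1<t_0$, they exceed $R_0$ at time $t_1$, and by (10) we can apply (11) with $R=R_0$ until time $t_0$. In either case, every marked node has gained depth at least $(1-e^{-1})\rho/14$ by time $t_0$. By (9), it cannot lose more than this afterwards. Hence $T=\infty$.

Each flow thus has finite length and converges to a root at which $F'F'^\top\succeq\lambda I$. Near this root, a discrete step with small $\eta$ has length at most $C'\eta|F|$ and reduces $|F|$ by a factor $1-c'\eta$, with $c',C'>0$ independent of $\eta$. So the iteration converges once it enters a sufficiently small neighbourhood of the root. It does enter for small $\eta$, because Euler's scheme converges on bounded time intervals. □

## 5 Application to random data

The labels in Sect. 3 are concentrated on a few linearly dependent inputs. For the random data used in [17, Sect. 6], the situation is different.

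**Assumption 1** The activation $\phi$ is smooth, each of its derivatives is bounded, and $c_0c_1\ne0$; softplus is an example. The inputs are uniform on the unit sphere, $Z\sim\mathcal N(0,I)$, and the inputs, $Z$ and $W_0$ are independent. For a fixed $\varepsilon\in(0,1)$,
$$d\le n\le d^{2-\varepsilon},\qquad n^{1+\varepsilon}\le kd\le n^3.$$

An event holds *with overwhelming probability* (w.o.p.) if, for every $p$, its probability is at least $1-n^{-p}$ for large $n$.

**Theorem 4** *Let Assumption 1 hold and let $\delta>0$. Then w.o.p. the method (2) with $\eta_t=1$ converges to a root, all $B_t$ have full rank, and*
$$|s_{t+1}|\le n^\delta\sqrt{n/(kd)}\;|s_t|\qquad\text{for all }t.$$

If $kd<n-1$, there is almost surely no root. Indeed, $y$ is uniform on a sphere of dimension $n-1$, whereas the network outputs form a set of dimension at most $kd$.

For the proof, put $\theta=\sqrt{n/d}$ and $\tau=\theta/\sqrt k$. Then
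$$1\le\theta\le\sqrt d,\qquad\theta^2\le\sqrt n,\qquad n^{-1}\le\tau\le n^{-\varepsilon/2},\qquad\theta/\sqrt d\le n^{-\varepsilon/4}.$$
We write $Y\prec\beta$ if, for all $p\ge1$ and $\delta>0$, we have $\|Y\|_{L^p}\le n^\delta\beta$ for large $n$, uniformly in any indices. This relation is preserved by sums, products and maxima over polynomially many indices. It implies $|Y|\le n^\delta\beta$ w.o.p.

From now on, let
$$K=JJ^\top,\qquad\lambda=\operatorname{Var}\phi'(g)>0,\qquad U=(c_0X,\ c_1d^{-1/2}\mathbf 1),\qquad K_0=\lambda I+UU^\top.$$
The next lemma is a variant of known kernel approximations [4, 9], and is proved in Appendix A.

**Lemma 2** *We have $\|X\|\prec\theta$, $\|(\lambda I+U^\top U)^{-1}\|\prec\theta^{-2}$ and*
$$\|K_0^{-1/2}KK_0^{-1/2}-I\|\prec\tau+\theta/\sqrt d. \tag{12}$$
*Estimate (12) also holds if $c_0=0$. Moreover, there is $Y\prec1$ such that*
$$\Big\|\sum_ib_i\xi_i\xi_i^\top\Big\|_F\le Y\big(|b|+|\mathbf 1^\top b|/\sqrt d\big)\qquad\text{for all }b\in\mathbb R^n. \tag{13}$$

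We control the Jacobian only at points that depend stably on the data and the start value. Write $\xi_i=g_i/|g_i|$ with standard Gaussian vectors $g_i$, and let $\mathrm D$ denote the derivative with respect to $\omega=(g_1,\dots,g_n,W_0,Z)$. A vector $a(\omega)\in\mathbb R^n$ with finite moments, smooth where $Z$ and all $g_i$ are nonzero, is called *regular* if:

1. permuting the samples permutes its entries accordingly;
2. it is unchanged by a common orthogonal transformation of all $g_i$ and $w_j$, and by permutations of nodes of equal sign;
3. it changes sign when the two halves of the nodes are interchanged and $Z$ is replaced by $-Z$;
4. $\|\mathrm Da\|+\|\mathrm D(U^\top a)\|\prec1$.

The key estimate, proved in Appendix B, is the following.

**Lemma 3** *If $a$ is regular, then so is $\Phi(a):=K_0^{-1}F(W_0+J^\top a)$. With $\Delta=J^\top a\in\mathbb R^{k\times d}$ and $h=X\Delta^\top$, we have*
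$$\max_{i,j}|h_{ij}|+\|K_0^{-1/2}(F'(W_0+\Delta)-J)\|\prec\tau. \tag{14}$$

*Proof of Theorem 4* We may assume $\delta\le\varepsilon/2$. Put $q=n^{\delta/2}\tau\le n^{-\varepsilon/4}$.

*Random coefficients.* Let $\mathcal R_0=\{0\}$. Let $\mathcal R_{N+1}$ consist of all $\Phi(a)$ and $\alpha a+\beta b$ with $a,b\in\mathcal R_N$ and $\alpha,\beta\in[-1,1]$. For fixed $N$, each element of $\mathcal R_N$ is given by one of finitely many formulas with boundedly many coefficients. For fixed coefficients it is regular, with uniform bounds.

The maps $\Phi$ and $F'$ have Lipschitz constants $O(n)$, and $|F(W_0)|\prec\sqrt n$. A union bound over a polynomially fine grid of coefficients therefore shows that w.o.p. the left side of (14) is at most $n^{\delta/4}\tau$ for all $a\in\mathcal R_N$.

Call a random vector $a$ *tame* if, for every $p$, there is a fixed $N$ such that $\operatorname{dist}(a,\mathcal R_N)\le n^{-p}$ w.o.p. Tameness is preserved by $\Phi$ and by linear combinations with bounded random coefficients.

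For fixed $L$, choose $\beta_0,\dots,\beta_L$ such that $f'(0)=\sum_l\beta_lf(l)$ for all polynomials $f$ of degree at most $L$. Taylor's formula gives
$$\Big|K_0^{-1}Ka-\sum_l\beta_l\Phi(la)\Big|\le C_L\sqrt{nk}\,\max_{i,j}|h_{ij}|^{L+1}.$$
Since $L$ is arbitrary, $K_0^{-1}K$ preserves tameness. By (12), a bounded number of terms of $K^{-1}K_0=\sum_l(I-K_0^{-1}K)^l$ gives any prescribed accuracy $n^{-p}$ w.o.p. Hence $a\mapsto K^{-1}F(W_0+J^\top a)$ preserves tameness as well.

*Reduction to a square system.* Define $G:\mathcal S\to\mathcal S$ by $G(x)=J^\top K^{-1}F(W_0+x)$, and let $x_t=W_t-W_0$. On $\mathcal S$ we have $B_t=J\tilde B_t$, where
$$\tilde B_0=I,\qquad\tilde B_ts_t=-G(x_t),\qquad\tilde B_{t+1}=\tilde B_t+G(x_{t+1})s_t^\top/|s_t|^2,$$
as long as these matrices are invertible. Therefore
$$x_{t+1}=x_t-G(x_t)-\sum_{j<t}\alpha_{tj}G(x_{j+1}),\qquad\alpha_{tj}=s_j^\top s_t/|s_j|^2.$$
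Define $\hat x_t$ by the same recursion, replacing by $0$ every $\alpha_{tj}$ that is undefined or outside $[-1,1]$. For fixed $t$, we have $\hat x_t=J^\top a_t$ with $a_t$ tame.

Let $T=\lceil12/\varepsilon\rceil+1$. By (12) and the uniform version of (14), w.o.p. $\|G'-I\|\le q$ on the polygon through $\hat x_0,\dots,\hat x_{T+1}$. Also, w.o.p. $G'$ is $n$-Lipschitz and $|s_0|\le n$. We work on these events.

*Bounded deterioration.* Let $A_t$ be the mean of $G'$ on $[x_t,x_{t+1}]$, put $A_{-1}=I$, and let $V_t=\sum_{j=0}^t\|A_j-A_{j-1}\|$. The identity
$$\tilde B_{t+1}-A_t=(\tilde B_t-A_t)(I-s_ts_t^\top/|s_t|^2)$$
gives $\|\tilde B_t-A_t\|\le V_t$ and $\|\tilde B_{t+1}-I\|\le2V_t$. Moreover, $G(x_{t+1})=(A_t-\tilde B_t)s_t$. Thus, if $V_t\le1/4$, then $\tilde B_{t+1}$ is invertible and $|s_{t+1}|\le2V_t|s_t|$.

We show by induction that $V_t\le(2T+3)q$, which is below $1/4$ for large $n$. If this holds for all earlier indices, the steps up to $s_t$ shrink by a factor of at least $2$. Hence $x_j=\hat x_j$ for $j\le t+1$. For $t\le T$, this gives $V_t\le(2T+1)q$. For $t>T$,
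$$V_t\le V_T+2n|s_T|\le V_T+2n^2\big((4T+6)q\big)^T\le V_T+2q,$$
because $q^{T-1}\le n^{-3}$. This completes the induction and proves the rate. Finally, $x_t$ converges and $G(x_t)\to0$, so $W_t$ converges to a root of $F$. □

## 6 Conclusion

For softplus networks and $n\le3d/2$, the quadratic overparameterisation condition of [17] was shown to be optimal up to a constant. The example requires linear width for Broyden's method, while logarithmic width suffices for the Newton and gradient methods with small steps. For random data as in Assumption 1, the optimal exponent is $1$. When $n/d$ is unbounded, the worst-case width for well-conditioned inputs is not determined here: the lower bound has order $n$, and the upper bound has order $n^2/d$.

## A Concentration inequalities and the initial Jacobian

The Maurey–Pisier inequality [12, Theorem 2.2] states that, for any norm, the $L^p$ norm of $f(\omega)-\mathbb Ef$ is at most $\pi/2$ times that of $\mathrm Df(\omega)\omega'$, where $\omega'$ is an independent copy of $\omega$. Its proof integrates along the arc $\omega\sin t+\omega'\cos t$, which almost surely avoids the points where $Z$ or some $g_i$ vanishes.

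We combine it with the bound for Gaussian matrix series [15, Theorem 1.5]; compare [5]. For a matrix $M(\omega)$ of polynomial size, this gives
$$\sup_{|v|=1}\|\mathrm D(Mv)\|_F+\sup_{|b|=1}\|\mathrm D(M^\top b)\|_F\prec\beta\quad\Longrightarrow\quad\|M-\mathbb EM\|\prec\beta. \tag{15}$$
For a scalar or vector $M$, the hypothesis is $\|\mathrm DM\|_F\prec\beta$. If the derivatives of the $n_1$ rows of $M$ have spectral norms $\prec\alpha$, and those of its $n_2$ columns have spectral norms $\prec\beta$, then (15) gives
$$\|M-\mathbb EM\|\prec\alpha\sqrt{n_1}+\beta\sqrt{n_2}. \tag{16}$$
For a sum $S$ of independent positive semidefinite matrices of norm at most $L$, the matrix Bernstein inequality [15, Theorem 1.4] gives
$$\|S-\mathbb ES\|\prec\sqrt{L\|\mathbb ES\|}+L. \tag{17}$$
These inequalities may also be applied conditionally on the inputs. A partial derivative with respect to $\xi_i$ enters $\mathrm D$ with a factor of norm $|g_i|^{-1}\prec d^{-1/2}$.

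*Proof of Lemma 2* The rows of $U$ are independent and bounded, and $\mathbb EU^\top U=\theta^2\operatorname{diag}(c_0^2I,c_1^2)$. By (17), $\|U^\top U-\mathbb EU^\top U\|\prec\theta$. This gives the first claim. It gives the second on distinguishing $\theta\le n^\delta$ from $\theta>n^\delta$ for arbitrary $\delta>0$.

Let $A=XX^\top-I$, whose entries are $\prec d^{-1/2}$, and let $E=A^{\circ2}-d^{-1}(\mathbf 1\mathbf 1^\top-I)$. Then $\mathbb EE=0$ and
$$\|X^\top\operatorname{diag}(b)X\|_F^2=b^\top(XX^\top)^{\circ2}b\le(1+\|E\|)|b|^2+(\mathbf 1^\top b)^2/d. \tag{18}$$
Given $\xi_i$, the entry $(E\mathbf 1)_i$ is a sum of independent centred terms. Hence $|E\mathbf 1|/\sqrt n\prec\sqrt n/d=\theta/\sqrt d$.

For unit $b\perp\mathbf 1$, differentiation gives
$$\|\mathrm D(Eb)\|_F^2\le4\max_i|g_i|^{-2}\Big(\|A\operatorname{diag}(b)X\|_F^2+\sum_{i,l}b_l^2A_{il}^2\Big).$$
The double sum is $\prec\theta^2$, and (18) gives $\|A\operatorname{diag}(b)X\|_F\le\|X\|\sqrt{1+\|E\|}+1$. By (15) for $\Pi E\Pi$, the bound $\|E\|\prec\beta$ thus implies $\|E\|\prec\theta\sqrt{(1+\beta)/d}$. Iterating from $\beta=n$ yields first $\|E\|\prec1$ and then $\|E\|\prec\theta/\sqrt d$. In particular, (13) follows from (18).

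Let $c_l$ be the coefficients of $\phi'$ in the orthonormal Hermite basis. Then
$$\mathbb E[K\mid X]=\sum_{l\ge0}c_l^2(XX^\top)^{\circ(l+1)},\qquad\sum_{l\ge1}c_l^2=\lambda.$$
Entrywise multiplication by $XX^\top$ does not increase the spectral norm. For $l\ge2$, therefore,
$$\|A^{\circ(l+1)}\|=\|(XX^\top)^{\circ(l-1)}\circ A^{\circ2}\|\le\|E\|+(1+\|X\|^2)/d.$$
It follows that $\|\mathbb E[K\mid X]-K_0\|\prec\theta/\sqrt d$. Given $X$, the matrix $K_0^{-1/2}KK_0^{-1/2}$ is a sum of $k$ independent positive semidefinite matrices of norm at most $C\|X\|^2/k\prec\tau^2$. Now (17) gives (12), whether or not $c_0=0$. □

## B The Jacobian at regular points

We prove Lemma 3. A dot denotes the derivative in an arbitrary unit direction of $\omega$, and $\psi$ denotes any derivative of $\phi$. For an $n\times k$ matrix $M$, let $\mathcal J(M)$ be the $n\times kd$ matrix with rows $k^{-1/2}(\sigma_jM_{ij}\xi_i^\top)_j$. Then $F'(W)=\mathcal J(\phi'(XW^\top))$ and $\|\mathcal J(M)\|\le\|X\|\max|M_{ij}|$.

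Property 3 gives $\mathbb E[a\mid X]=0$. By (15), $\max_i|a_i|\prec1$.

*Step 1: three sums.* Fix $j$ and put $T_l(\psi)=\sum_ia_i\psi(z_{ij})\xi_i^{\otimes l}$ for $l=0,1,2$. We claim that
$$|T_0(\psi)|\prec\sqrt{nd},\qquad|T_1(\psi)|\prec\sqrt n,\qquad\|T_2(\psi)\|\prec\theta. \tag{19}$$
In $\mathbb ET_0$, properties 2 and 3 allow us to replace $\psi(z_{ij})$ by its centred average over the nodes of sign $\sigma_j$. This average is $\prec k^{-1/2}$, so $|\mathbb ET_0|\prec n/\sqrt k\le\sqrt{nd}$. Orthogonal invariance gives $\mathbb ET_1=0$ and $\mathbb ET_2=d^{-1}(\mathbb ET_0)I$.

For the fluctuations, we differentiate through $a$, $X$ and $w_j$. The first two contributions have Frobenius norm $\prec\sqrt n$ for $T_0$ and $T_1$. For $T_2v$ with $|v|=1$, their squared norms are, up to factors $\prec1$, at most $\sum_i((\xi_i^\top v)^2+1/d)\prec\theta^2$. By (13), and up to factors $\prec1$, the contributions through $w_j$ for $T_0$, $T_1$ and $T_2v$ are at most
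$$\|X\||a|,\qquad|a|+|T_0(\psi')|/\sqrt d,\qquad|Xv|+|T_1(\psi')|/\sqrt d,$$
respectively. Applying (15) in this order proves (19).

*Step 2: the displacement.* We claim that the rows $\Delta_j$ of $\Delta$ satisfy
$$|\Delta_j|\prec\tau\sqrt d,\quad\|\mathrm D\Delta_j\|\prec\tau,\quad|h_{ij}|\prec\tau,\quad\|\mathrm D\Delta\|\prec1,\quad\|\Delta\|\prec\sqrt d. \tag{20}$$
The first bound follows from $\Delta_j=k^{-1/2}\sigma_jT_1(\phi')$. With $z_j=Xw_j$, we have
$$\sigma_j\sqrt k\,\dot\Delta_j=X^\top(\dot a\circ\phi'(z_j))+\dot X^\top(a\circ\phi'(z_j))+T_2(\phi'')\dot w_j+X^\top(a\circ\phi''(z_j)\circ\dot Xw_j). \tag{21}$$
Each term is $\prec\theta$, which gives the second bound and also $\|\mathrm Dh_{ij}\|\prec\tau$. By property 1, $(\mathbb Eh_{ij})^2\le n^{-1}\mathbb E|X\Delta_j|^2\prec\tau^2$. The third bound now follows from (15).

Since $\|W_0\|\prec\sqrt k+\sqrt d$, the rows of $z$ have derivatives $\prec1+\sqrt{k/d}\le2/\tau$. Its columns have derivatives $\prec\theta$. Thus (16) gives
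$$\|\psi(z)-\mathbb E\psi(g)\,\mathbf 1\mathbf 1^\top\|\prec\sqrt{kd}. \tag{22}$$
Substitute $\phi'(z)=c_0\mathbf 1\mathbf 1^\top+P$ in the first two terms of (21). Summing squares over $j$, we get
$$\begin{aligned}\|\dot\Delta\|_F\le{}&\|\mathrm D(c_0X^\top a)\|+|\mathcal J(P)^\top\dot a|+k^{-1/2}\max_j\|T_2(\phi'')\|\\&+Ck^{-1/2}\max_i|a_i|\,\|\dot X\|_F\big(\|P\|+\|X\|\|W_0\|\big).\end{aligned}$$
By (12) for the activation $\phi(u)-c_0u$, the second term is at most $|\dot a|+|\mathbf 1^\top\dot a|/\sqrt d$, up to a factor $\prec1$. Hence the first two terms are $\prec1$ by property 4. The others are $\prec1$ by (19) and (22). This proves the fourth bound. Since $\mathbb E\Delta=0$, (16) gives $\|\Delta\|\prec\tau\sqrt k+\sqrt d\le2\sqrt d$.

*Step 3: the Jacobian.* Let $Q_\psi=\psi(z+h)-\psi(z)$. Its entries are $\prec\tau$, and by properties 1–3 they have a common mean $\mu_\psi$. We have
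$$\dot Q_\psi=\psi'(z+h)\circ(X\dot\Delta^\top+\dot X\Delta^\top)+Q_{\psi'}\circ\dot z.$$
By (20), the rows of $Q_\psi$ have derivatives $\prec1$, and its columns have derivatives $\prec\theta\tau$. Therefore (16) gives
$$\|Q_\psi-\mu_\psi\mathbf 1\mathbf 1^\top\|\prec\sqrt n+\theta^2\le2\sqrt n. \tag{23}$$
Put $M=Q_{\phi'}-\mu_{\phi'}\mathbf 1\mathbf 1^\top$. The symmetry $(X,W_0)\mapsto(-X,-W_0)$ shows that $\mathbb E\mathcal J(M)=0$. We apply (15) to $\Pi\mathcal J(M)$.

First, let $V\in\mathbb R^{k\times d}$ with $\|V\|_F=1$. Differentiating $M$ and the explicit $\xi_i$ in $\mathcal J(M)V$ gives
$$\|\mathrm D(\mathcal J(M)V)\|_F^2\le\frac2k\max_i\|\mathrm DM_{i\cdot}\|^2\|X\|^2+\frac2k\max_i|g_i|^{-2}\|M\|^2\prec\tau^2.$$

Second, let $b\perp\mathbf 1$ be a unit vector. The $j$-th block of $\mathcal J(M)^\top b$ is $k^{-1/2}\sigma_j\sum_ib_iM_{ij}\xi_i$. We regard the sum as a function of $X$, $w_j$ and $\Delta_j$. Its derivative in $\xi_i$ is
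$$b_i\Big(M_{ij}I+\xi_i\big((Q_{\phi''})_{ij}w_j+\phi''(z_{ij}+h_{ij})\Delta_j\big)^\top\Big),$$
which has Frobenius norm $\prec|b_i|\tau\sqrt d$. These terms contribute $\prec\tau^2$ to $\|\mathrm D(\mathcal J(M)^\top b)\|_F^2$.

Since $\|\mathrm D\Delta_j\|\prec\tau$, the contributions through $w_j$ and $\Delta_j$ are, up to factors $\prec1$, at most
$$\frac1k\sum_j\Big\|\sum_ib_iR_{ij}\xi_i\xi_i^\top\Big\|_F^2,\qquad R=Q_{\phi''}\ \text{ or }\ R=\tau\phi''(z+h).$$
In both cases the entries of $R$ are $\prec\tau$, and $\|\Pi R\|\prec\sqrt n$ by (22) and (23). By (13), this expression is $\prec\tau^2+n/(kd)=2\tau^2$, uniformly in $b$. We conclude that $\|\Pi\mathcal J(M)\|\prec\tau$.

Now decompose
$$F'(W_0+\Delta)-J=\Pi\mathcal J(M)+(I-\Pi)\mathcal J(M)+\mu_{\phi'}\mathcal J(\mathbf 1\mathbf 1^\top).$$
The definition of $K_0$ gives
$$\|K_0^{-1/2}(I-\Pi)\|\le\frac1{|c_1|\theta},\qquad\|K_0^{-1/2}\mathcal J(\mathbf 1\mathbf 1^\top)\|=\|K_0^{-1/2}X\|\le\frac1{|c_0|}.$$
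Together with $\|\mathcal J(M)\|\prec\theta\tau$ and $|\mu_{\phi'}|\prec\tau$, this proves (14).

*Step 4: regularity of $\Phi(a)$.* Properties 1–3 follow from the symmetries of $F$ and $K_0$, so it remains to check property 4. The residual $r=F(W_0+\Delta)$ satisfies
$$\dot r=F'(W_0+\Delta)(\dot W_0+\dot\Delta)+(f_i^\top\dot\xi_i)_i-\dot y,\qquad f_i=k^{-1/2}\sum_j\sigma_j\phi'(z_{ij}+h_{ij})(w_j+\Delta_j).$$
For $\Delta=0$ and given $\xi_i$, each coordinate of $f_i$ is a normalised sum of independent subgaussian variables whose means cancel, so $|f_i|\prec\sqrt d$. Restoring $\Delta$ changes $f_i$ by at most $C\max|h_{ij}|\,\|W_0\|+C\|\Delta\|\prec\sqrt d$. Since $|\dot y|\prec1$, estimates (12), (14) and (20) give $|K_0^{-1/2}\dot r|\prec1$.

Let $b=\Phi(a)=K_0^{-1}r$ and $u=U^\top b$, and note that $\|U^\top K_0^{-1/2}\|\le1$. For fixed inputs, both vectors have mean zero and derivatives $\prec1$. The conditional form of (15) gives $|b|\prec\sqrt n$ and $|u|\prec\sqrt d$. Hence $|\dot Uu|\prec1$ and $|\dot U^\top b|\prec\theta$.

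Finally, put $L=(\lambda I+U^\top U)^{-1}$. Differentiating $K_0b=r$ yields
$$\dot b=K_0^{-1}(\dot r-\dot Uu)-UL\dot U^\top b,\qquad\dot u=U^\top K_0^{-1}(\dot r-\dot Uu)+\lambda L\dot U^\top b.$$
By Lemma 2, $\|L\|\prec\theta^{-2}$ and $\|UL\|\prec\theta^{-1}$. Thus $|\dot b|+|\dot u|\prec1$, which is property 4. □
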